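# Adversarially Robust Learning: No Combinatorial Characterization for Continuous Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that adversarially robust learnability is not a combinatorial property. Montasser, Hanneke, and Srebro (2022) characterized it by a dimension defined from their global one-inclusion graph. We construct, in ZFC, a *countable* class of Borel classifiers on $\mathbb R^{10}$ whose dimension with respect to closed Euclidean unit balls is at most $81$. Yet every learner, measurable or not, has worst-case expected robust risk at least $1/2$ at every sample size. So the characterization, which is valid for finitely supported distributions, fails for continuous ones. No other combinatorial dimension can replace it: we give two isomorphic problems, with the same countable class, of which exactly one is learnable. Finally, for perturbation relations of degree at most $k$, we show that continuous distributions cost a factor $\Theta(\log k)$ in sample complexity in the worst case.

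## 1 Introduction

This paper asks whether learnability under test-time perturbations is decided by combinatorics alone. Without perturbations it is: a class is PAC learnable exactly when its VC dimension is finite (Vapnik and Chervonenkis, 1971; Blumer et al., 1989). That theorem needs a regularity assumption, but every countable class of measurable functions satisfies it.

Montasser, Hanneke, and Srebro (2022), henceforth MHS, gave a counterpart for robust learning. To a class $\mathcal H$ and a perturbation set $\mathcal U$ they attach a dimension $\mathfrak D_{\mathcal U}(\mathcal H)$. When it is finite, they obtain a learner by orienting a typically uncountable graph with the axiom of choice. This gives a leave-one-out bound on every dataset. Passing from that bound to a risk bound is automatic for finitely supported distributions, but requires measurability otherwise. Two questions remain:

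> *Does finite dimension imply robust learnability under continuous distributions, at least for countable classes and standard perturbations? If not, does some other dimension give a characterization?*

We answer both in the negative.

**Problem setup.** The instance space $\mathcal X$ is a standard Borel space and $\mathcal Y=\{0,1\}$. Every $h\in\mathcal H$ is Borel. The sets $\mathcal U(x)$ are nonempty, and the relation $z\in\mathcal U(x)$ is Borel. Distributions are Borel probability measures on $\mathcal X\times\mathcal Y$. A predictor is *any* $f\in\mathcal Y^{\mathcal X}$, and a learner is *any* map $\mathbb A$ from samples to predictors. The robust loss and risk are
$$\ell(f;x,y)=\mathbb 1[\exists z\in\mathcal U(x):f(z)\ne y],\qquad \mathrm R_{\mathcal U}(f;\mathcal D)=\mathbb E^*_{(x,y)\sim\mathcal D}\,\ell(f;x,y).$$
Here $\mathbb E^*\varphi$ is the infimum of $\mathbb E\psi$ over Borel $\psi\ge\varphi$. It equals the usual expectation whenever that exists, and it lets our lower bounds cover non-measurable learners too. (Inner expectation would be vacuous: the indicator of a Bernstein set would have zero standard error under every atomless distribution.)

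A distribution is *realizable* if some $h\in\mathcal H$ has zero robust risk on it. Define
$$\mathcal E_m(\mathbb A)=\sup_{\mathcal D\text{ realizable}}\mathbb E^*_{S\sim\mathcal D^m}\mathrm R_{\mathcal U}(\mathbb A(S);\mathcal D),\qquad \mathcal E_m(\mathcal H,\mathcal U)=\inf_{\mathbb A}\mathcal E_m(\mathbb A).$$
The sample complexity $\mathcal M_\varepsilon(\mathcal H,\mathcal U)$ is the least $m\ge1$ with $\mathcal E_m(\mathcal H,\mathcal U)\le\varepsilon$. The class is *robustly learnable* if this is finite for all $\varepsilon>0$. We write $\mathcal E^{\rm fin}_m$ and $\mathcal M^{\rm fin}_\varepsilon$ when only finitely supported distributions are allowed.

**Related work and gaps.** Finite VC dimension suffices for robust learning (Montasser et al., 2019). Montasser (2026) and Hanneke and Shaeiri (2026) recently obtained sample complexity linear in the VC dimension, proving a conjecture of MHS. For classes of infinite VC dimension, the general guarantee is still the one given by $\mathfrak D_{\mathcal U}(\mathcal H)$.

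The classical measurability counterexamples use uncountable classes and defeat one badly chosen consistent learner. This includes the example in Blumer et al. (1989) and the recent ZFC example of Campos et al. (2026). Under Martin's axiom, another learner succeeds on such classes (Pestov, 2011). Obstructions to dimensions through independence from ZFC are known for other problems, such as estimating the maximum (Ben-David et al., 2019) and proper positive-only learning (Ben-David et al., 2026). We know of no published counterexample to the characterization of MHS.

Our starting point is the standard phenomenon behind the paradox of Banach and Tarski (1924).

**Example 1.** Let $\gamma_1,\dots,\gamma_r$ freely generate a subgroup of a compact group, and join each element $g$ to every $g\gamma_j$. The graph is a forest. Choosing a root in each tree gives an orientation with out-degree at most $1$. But Haar measure is invariant, so every measurable orientation has average out-degree $r$.

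Simon and Tomkowicz (2018) used a related phenomenon to build a Bayesian game with no measurable approximate equilibria. To use it for learning, we must control a graph on *datasets* at every sample size. We must also make the invariant measure realizable, so that non-measurable learners fail as well.

**Our contributions.** In Section 2 we introduce *parity problems*, which meet both requirements. Their dimension is bounded when the overlaps between perturbation sets are tree-like. They are hard to learn when those overlaps preserve a probability measure. A free group action has both properties.

In Section 3 we prove that no combinatorial dimension characterizes robust learnability (Theorem 4). A relabeling of the instances that fixes every hypothesis can turn a learnable Borel problem into an unlearnable Borel problem.

In Section 4 we give a countable, unlearnable class with $\mathfrak D_{\mathcal U}(\mathcal H)\le81$ for closed Euclidean balls in $\mathbb R^{10}$ (Theorem 5).

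In Section 5 we show what survives. For perturbation relations of degree $k$, the bounds of MHS hold for countable classes after multiplication by $\log k$, and this factor is necessary (Theorem 7). We also show that our Euclidean construction needs both closed balls and distributions without densities (Theorem 8).

## 2 Parity problems

### 2.1 Background: the global one-inclusion graph

MHS extend the one-inclusion graph of Haussler et al. (1994) as follows. The vertices of $G_n$ are the multisets of $n$ examples on which some $h\in\mathcal H$ has zero robust loss. Two vertices $S+(x,0)$ and $S+(x',1)$ are joined by one edge for each $z\in\mathcal U(x)\cap\mathcal U(x')$. The examples $(x,0)$ and $(x',1)$ *witness* these edges.

Given an orientation, the (adversarial) *out-degree* of a vertex is the number of its examples that witness an outgoing edge. The dimension $\mathfrak D_{\mathcal U}(\mathcal H)$ is the supremum of those $n$ for which $G_n$ has a finite subgraph whose every orientation has a vertex of out-degree at least $n/3$.

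We use two results of MHS, in the finitely supported setting where their proofs apply.

- **Fact A** (their Lemma 4). For every learner $\mathbb A$ and $m\ge1$, the graph $G_{2m}$ has an orientation with all out-degrees at most $8m\,\mathcal E_m^{\rm fin}(\mathbb A)$.
- **Fact B** (their Theorem 6). If $\mathfrak D_{\mathcal U}(\mathcal H)\le d$, where $d\geq1$, then $\mathcal M^{\rm fin}_\varepsilon=O\big(\frac d\varepsilon\log^2\frac d\varepsilon\big)$ for $\varepsilon\le 1/2$.

We also need a variant of their Lemma 2. Fix an oriented induced subgraph $G$ of $G_n$ and a multiset $S$ of $n-1$ examples. Call $(x,y)$ *safe* if $S+(x,y)$ is a vertex of $G$ at which $(x,y)$ witnesses no outgoing edge. Define
$$\mathbb A(S)(z)=1\iff z\in\mathcal U(x)\text{ for some safe }(x,1).\tag{1}$$

**Lemma 1.** *If all out-degrees in $G$ are at most $r$, then rule (1) makes at most $r$ leave-one-out robust errors on each vertex of $G$. If $G=G_n$, then $\mathcal E^{\rm fin}_{n-1}(\mathbb A)\le r/n$. If moreover $\ell(\mathbb A(S);x,y)$ is Borel in $(S,x,y)$, then $\mathcal E_{n-1}(\mathbb A)\le r/n$.*

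**Proof.** Two safe examples with opposite labels have disjoint perturbation sets. Otherwise they would witness a common edge, which is outgoing at one of its ends. So every safe example has zero loss, which proves the first claim. The other two follow by exchangeability. ∎

### 2.2 The construction

Fix $d\ge1$ and a countable family of at least $d$ disjoint finite sets, each of size at least $2$. We call these sets *blocks* and their elements *sites*. For a site $i$ in a block $B$, put $C_i=\mathbb F_2^{B\setminus\{i\}}$. A *type* at $i$ is a pair $(y,c)\in\mathbb F_2\times C_i$.

A *state* $\theta$ selects $d$ *active* blocks and a type $\theta_i=(y_i,c_i)$ for each of their sites, subject to
$$c_i(j)+c_j(i)=y_iy_j\qquad\text{for all distinct $i,j$ in the same active block.}\tag{2}$$
This is the relation of the nonlocal box of Popescu and Rohrlich (1994). Its useful feature is that one label can be changed without changing any other type. *Flipping* an active site $i\in B$ replaces $(y_i,c_i)$ by
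$$\big(y_i+1,\ c_i+(y_j)_{j\in B\setminus\{i\}}\big).$$
This preserves (2) and is an involution on states.

**Definition 1 (Parity problem).** A pair $(\mathcal H,\mathcal U)$ is a *parity problem* if there are pairwise disjoint Borel sets $P^i_{y,c}\subseteq\mathcal X$, one for each site and type, such that:

1. Points belonging to different sites have disjoint perturbation sets.
2. $\mathcal H$ consists of one hypothesis $h_\theta$ per state. It satisfies $\ell(h_\theta;x,y)=0$ if and only if $x\in P^i_{\theta_i}$ and $y=y_i$ for some active site $i$.

Such a class is countable. Say that $x\in P^i_{0,c}$ and $x'\in P^i_{1,c'}$ *conflict* if $\mathcal U(x)\cap\mathcal U(x')\neq\emptyset$. Let $F$ be the free group on countably infinitely many generators. Assign a distinct generator $\gamma^i_{c,c'}$ to each site $i$ and pair $c,c'\in C_i$.

**Definition 2 (Potential).** A *potential* is a map $\tau:\bigcup P^i_{y,c}\to F$, not necessarily measurable, such that $\tau(x')=\tau(x)\gamma^i_{c,c'}$ whenever $x\in P^i_{0,c}$ and $x'\in P^i_{1,c'}$ conflict.

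**Definition 3 (Balance).** A site $i$ is *$\eta$-balanced* if there are Borel probability measures $\mu^i_{y,c}$ on the sets $P^i_{y,c}$ with the following property. For all $c,c'\in C_i$, some coupling of $\mu^i_{0,c}$ and $\mu^i_{1,c'}$ produces a conflicting pair with probability at least $1-\eta$.

### 2.3 From potentials to orientations

**Lemma 2.** *If a parity problem has a potential, then every $G_n$ has an orientation with all out-degrees at most $3\sqrt{dn}$. Consequently,*
$$\mathfrak D_{\mathcal U}(\mathcal H)\le81d\qquad\text{and}\qquad\mathcal E_m^{\rm fin}(\mathcal H,\mathcal U)\le3\sqrt{d/(m+1)}.$$

The idea is to read the potential at a site as a record of the labels that the other sites had at its past flips. Each edge either adds a letter to one record or erases one.

**Proof.** In a vertex $v$, all examples from one site have the same type. Call a site *single* if it contributes exactly one example to $v$, counting multiplicity. An edge replaces an example by one from the same site with the opposite label, so that site is single. Hence both ends of an edge have the same single sites.

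Fix a block, and let $T$ be its set of single sites in $v$; assume $T\neq\emptyset$. For $j\in T$, let $x_j$ be the instance at $j$ and $(y_j,c_j)$ its type. Suppose an edge from $v$ to $u$ changes the type at $i\in T$ to $(y_i+1,c_i')$. Adding equation (2) for $v$ and for $u$ gives
$$(c_i+c_i')|_{T\setminus\{i\}}=y|_{T\setminus\{i\}}.\tag{3}$$

*Words.* Let $W_i$ be the free product of groups of order two, with one generator for each vector in $\mathbb F_2^{T\setminus\{i\}}$. Its elements are the words over these vectors with no two equal adjacent letters. Let $\pi_i:F\to W_i$ be the homomorphism that sends $\gamma^i_{c,c'}$ to the letter $(c+c')|_{T\setminus\{i\}}$ and all other generators to the identity. Put $w_i(v)=\pi_i(\tau(x_i))$ and
$$J(v)=\{j\in T:\ w_j(v)\text{ ends with the letter }y|_{T\setminus\{j\}}\}.$$
By (3), crossing an edge at site $i$ multiplies $w_i$ on the right by the letter $y|_{T\setminus\{i\}}$. It leaves the other words unchanged. So exactly one end of the edge has $i\in J$. Call it the *upper* end.

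*Orientation.* Let $q=\lceil\sqrt{|T|}\rceil$. Direct an edge toward its upper end if that end has $|J|>q$, and toward its lower end otherwise.

*Out-degree.* We count the sites $i\in T$ that witness an outgoing edge at $v$. If such a site lies in $J(v)$, then $|J(v)|\le q$. So there are at most $q$ sites of this kind.

For each such site $i\notin J(v)$, there is a neighbor $u_i$ across site $i$ with $|J(u_i)\setminus\{i\}|\ge q$. Let $j\in J(u_i)\setminus\{i\}$. Then the last letter of $w_j(v)=w_j(u_i)$ differs from the label vector of $v$ on $T\setminus\{j\}$ in exactly the coordinate $i$. Thus $v$ and $j$ determine $i$, and the sets $J(u_i)\setminus\{i\}$ are pairwise disjoint. So there are at most $|T|/q$ sites of this kind.

The block therefore contributes at most $q+|T|/q\le3\sqrt{|T|}$. A vertex meets at most $d$ blocks, so Cauchy–Schwarz bounds its out-degree by $3\sqrt{dn}$. This is less than $n/3$ when $n>81d$. The risk bound follows from Lemma 1. ∎

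### 2.4 From couplings to lower bounds

Couplings are a standard way to bound the robust risk of a fixed predictor from below (Bhagoji et al., 2019; Pydi and Jog, 2020). We combine them with flips to bound the risk of every learner.

**Lemma 3.** *Suppose that some $d$ blocks of a parity problem contain $N$ sites in total, all $\eta$-balanced. Then, for every $m$ and every $\kappa\in(0,1]$,*
$$\mathcal E_m(\mathcal H,\mathcal U)\ge\frac{(1-\eta)\kappa}{2}\Big(1-\frac{1+\kappa m}{N}\Big).$$

**Proof.** Let $\nu^i_{y,c}$ be the law of $(x,y)$ for $x\sim\mu^i_{y,c}$. Any predictor $f$ has loss $1$ on at least one member of a conflicting pair. Integrating Borel majorants of the two losses against the coupling gives
$$\mathrm R_{\mathcal U}(f;\nu^i_{0,c})+\mathrm R_{\mathcal U}(f;\nu^i_{1,c'})\ge1-\eta.\tag{4}$$
Let $\Theta$ be the finite set of states with the given active blocks, and fix one of their sites $i_0$. For $\theta\in\Theta$, the distribution
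$$\mathcal D_\theta=(1-\kappa)\,\nu^{i_0}_{\theta_{i_0}}+\frac\kappa N\sum_i\nu^i_{\theta_i}$$
is realized by $h_\theta$. It satisfies $\mathrm R_{\mathcal U}(f;\mathcal D_\theta)\ge\frac\kappa N\sum_i\mathrm R_{\mathcal U}(f;\nu^i_{\theta_i})$.

Fix a learner $\mathbb A$ and Borel functions $\psi_\theta(S)\ge\mathrm R_{\mathcal U}(\mathbb A(S);\mathcal D_\theta)$. Draw $\theta$ uniformly from $\Theta$, and then draw $S\sim\mathcal D_\theta^m$. The sample reveals the sites it visits and their types. The law of the sites does not depend on $\theta$, and given sites and types, neither does the law of the instances. So the posterior of $\theta$ is uniform on the set $\Theta_S$ of states with the observed types.

Flipping an unvisited site is an involution of $\Theta_S$. Applying (4) to its pairs, with $f=\mathbb A(S)$, gives
$$\frac1{|\Theta_S|}\sum_{\theta\in\Theta_S}\psi_\theta(S)\ge\frac{(1-\eta)\kappa}{2N}\cdot\#\{\text{unvisited sites}\}.$$
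The expected number of visited sites is at most $1+\kappa m$. Take expectations, and then the infimum over the finitely many functions $\psi_\theta$. ∎

The same proof covers randomized learners, by letting $\psi_\theta$ also depend on an independent seed.

## 3 No dimension characterizes robust learnability

Call a quantity $\dim(\mathcal H,\mathcal U)$ *combinatorial* if it is unchanged when the instances are relabeled by a bijection. This includes $\mathfrak D_{\mathcal U}(\mathcal H)$ and the full-degree and robust shattering dimensions discussed by MHS. It also includes every dimension of finite character in the language of $\mathcal H$ and $\mathcal U$, as well as dimensions defined by infinite trees or cardinalities.

**Theorem 4.** *There are a countable Borel class $\mathcal H$ on $[0,1]$ and two Borel perturbation sets $\mathcal U,\mathcal U'$, with all $\mathcal U(x)$ and $\mathcal U'(x)$ finite, such that:*

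1. *Some bijection $\Phi$ of $[0,1]$ satisfies $h\circ\Phi=h$ for all $h\in\mathcal H$, and $\mathcal U'(\Phi(x))=\Phi(\mathcal U(x))$ for all $x$.*
2. *$\mathcal E_m(\mathcal H,\mathcal U)\ge1/2$ for every $m$, although $\mathfrak D_{\mathcal U}(\mathcal H)\le81$.*
3. *$\mathcal E_m(\mathcal H,\mathcal U')\le3/\sqrt{m+1}$ for every $m$, by a Borel learner.*

*In particular, no combinatorial quantity determines robust learnability.*

We first describe how a group action gives a parity problem.

**The problem of an action.** Fix $d$, the blocks, and a free Borel right action of $F$ on a standard Borel space $K$. For each site $i$, the instance space contains:

- the sets $P^i_{y,c}=\{(i,y,c)\}\times K$;
- a *connector* $z(i,c,c',g)$ for all $c,c'\in C_i$ and $g\in K$.

Join $z(i,c,c',g)$ to $(i,0,c,g)$ and to $(i,1,c',g\gamma^i_{c,c'})$. Let $\mathcal U(x)$ consist of $x$ and its neighbors. This relation is symmetric, and $|\mathcal U(x)|\le|C_i|+1$ at site $i$.

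Every $h_\theta$ takes the value $y$ on each $P^i_{y,c}$. On connectors, set
$$h_\theta(z(i,c,c',g))=\begin{cases}\mathbb 1[c\ne c_i]&\text{if $i$ is active and }\theta_i=(0,c_i),\\ \mathbb 1[c'=c_i]&\text{if $i$ is active and }\theta_i=(1,c_i),\\ \mathbb 1[c=c']&\text{if $i$ is inactive.}\end{cases}$$
A point of $P^i_{\theta_i}$ at an active site agrees with all its connectors. Every other point of a set $P^i_{y,c}$ disagrees with at least one connector. Every connector has neighbors of both labels. So this is a parity problem, and its class does not depend on the action.

The points $(i,0,c,g)$ and $(i,1,c',g')$ conflict exactly when $g'=g\gamma^i_{c,c'}$. Choose one point $g_0$ from each orbit, and set
$$\tau(g_0\gamma)=\gamma\qquad(\gamma\in F).\tag{5}$$
This is well defined because the action is free. Applied to the last coordinate, it is a potential.

**The Haar action.** From now on, let
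$$K=\prod_{q\ge2}\mathrm{SL}_2(\mathbb Z/q\mathbb Z),$$
with Haar probability measure $\lambda$. The group $\mathrm{SL}_2(\mathbb Z)$ contains a copy of $F$ and embeds in $K$. Right multiplication is then a free, continuous, measure-preserving action of $F$. For this action every site is $0$-balanced: put $\lambda$ on each $P^i_{y,c}$, and couple $g$ with $g\gamma^i_{c,c'}$.

**Proof of Theorem 4.** Take $d=1$ and one block of each size $b\ge2$. The instance space is a countable union of copies of $K$, so it is Borel isomorphic to $[0,1]$.

Let $\mathcal U$ come from the Haar action. Lemma 2 gives $\mathfrak D_{\mathcal U}(\mathcal H)\le81$. Lemma 3, with $\eta=0$, $\kappa=1$ and $N=b\to\infty$, gives the rest of item 2.

For $\mathcal U'$, identify $K$ with $[0,1]\times F$ by a Borel bijection, and use the action $(t,\gamma')*\gamma=(t,\gamma'\gamma)$. Now $\tau(t,\gamma')=\gamma'$ is a *Borel* potential, so the orientation in Lemma 2 is Borel. Every quantifier in rule (1) and in the robust loss ranges over countably many hypotheses, or over finitely many neighbors listed by Borel maps. Hence the learner and its loss are Borel, and Lemma 1 gives item 3.

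Both actions are free and have continuum many orbits. Matching orbit representatives gives a bijection $\phi:K\to K$ with $\phi(g\gamma)=\phi(g)*\gamma$. Let $\Phi$ apply $\phi$ to the $K$-coordinate of each instance. It carries $\mathcal U$ to $\mathcal U'$. No hypothesis depends on that coordinate, so item 1 follows. ∎

## 4 A counterexample for Euclidean balls

The perturbation sets of Section 3 were designed for the purpose. We now obtain the same failure for the standard $\ell_2$ adversary in a fixed dimension.

**Theorem 5.** *Let $\mathcal X=\mathbb R^{10}$ and $\mathcal U(x)=\{z:\|z-x\|_2\le1\}$. There is a countable class $\mathcal H$ of Borel classifiers such that $\mathfrak D_{\mathcal U}(\mathcal H)\le81$ and, for every $m$,*
$$\mathcal E^{\rm fin}_m(\mathcal H,\mathcal U)\le\frac3{\sqrt{m+1}}\qquad\text{but}\qquad\mathcal E_m(\mathcal H,\mathcal U)\ge\frac12 .$$
*Each $h\in\mathcal H$ has zero robust loss on exactly a compact set of examples. The lower bound uses only countably many distributions, all compactly supported.*

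The difficulty is that a point must meet a separate conflict condition for each of unboundedly many opposite types, while having only ten coordinates. The next lemma stores all these conditions in the values of one affine function. Its proof is in Appendix A.

**Lemma 6.** *Let $\Delta\ge2$ and $\eta>0$, and let $\gamma_{c,c'}\in K$ for $c,c'\in\{1,\dots,\Delta\}$. There are a compact metric space $\Omega$, a Borel probability measure $\pi$ on $\Omega$, and affine functions $L_{y,c}^{g,\omega}:\mathbb R\to\mathbb R$ with coefficients continuous in $(g,\omega)\in K\times\Omega$, such that for all $c,c'$ the equation*
$$L^{g,\omega}_{0,c}(c')=L^{g',\omega'}_{1,c'}(c)\tag{6}$$

1. *implies $g'=g\gamma_{c,c'}$, and*
2. *holds with probability at least $1-\eta$ under some coupling in which $(g,\omega)$ and $(g',\omega')$ both have law $\lambda\times\pi$.*

**Proof of Theorem 5.** Take $d=1$ and one block of each size $b\ge2$. For a site $i$ in the block of size $b$, number the elements of $C_i$ by $1,\dots,\Delta$. Apply Lemma 6 to the elements $\gamma^i_{c,c'}\in K$, with $\eta=1/b$.

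*Points.* Write $L^{g,\omega}_{0,c}(s)=u+vs$ and $L^{g',\omega'}_{1,c'}(s)=u'+v's$, and put
$$a=(u,v,c,1),\qquad a'=(1,c',-v',-u').$$
Equation (6) says exactly that $\langle a,a'\rangle=0$. Identify $\mathbb R^{10}$ with the symmetric $4\times4$ matrices under the Frobenius norm, and define
$$x=\sqrt2\,\frac{aa^\top}{\|a\|^2},\qquad x'=-\sqrt2\,\frac{a'a'^\top}{\|a'\|^2}.$$
Then
$$\|x-x'\|^2=4+4\,\frac{\langle a,a'\rangle^2}{\|a\|^2\|a'\|^2}.$$
So the closed unit balls around $x$ and $x'$ meet if and only if (6) holds.

Let $P^i_{0,c}$ and $P^i_{1,c'}$ be the sets of all such $x$ and $x'$. They are compact, being continuous images of $K\times\Omega$. They are pairwise disjoint, because $x$ determines $a$, $x'$ determines $a'$, and $\|x-x'\|\ge2$. Each lies in a hyperplane, since the trace is constant on it. Translate the configurations of the different sites so that their origins are at distance at least $10$ from each other. Perturbation sets at different sites are then disjoint.

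*Hypotheses.* For a state $\theta$ and an active site $i$, let $Q_i=\bigcup_{x\in P^i_{\theta_i}}\mathcal U(x)$. These are finitely many disjoint compact sets. Let $h_\theta=y_i$ on $Q_i$. Outside their union, let $h_\theta$ be the indicator of the points with rational coordinates.

Clearly $h_\theta$ has zero loss on $P^i_{\theta_i}\times\{y_i\}$. Conversely, suppose that $h_\theta$ is constant on $\mathcal U(x)$. If this ball were not inside $\bigcup_iQ_i$, it would contain a nonempty open set outside the union, and $h_\theta$ takes both values there. By connectedness, the ball lies in a single $Q_i$.

Let $e$ be a unit normal to the hyperplane containing $P^i_{\theta_i}$. Both $x+e$ and $x-e$ are within distance $1$ of this hyperplane, so $x$ lies in it. Some $p\in P^i_{\theta_i}$ then satisfies
$$1\ge\|x+e-p\|^2=1+\|x-p\|^2,$$
so $x=p$. We have therefore defined a parity problem.

*Conclusion.* For each point of $P^i_{y,c}$, choose a preimage $(g,\omega)$ and assign the point the value $\tau(g)$ from (5). By item 1 of Lemma 6, this is a potential. Lemma 2 gives the two upper bounds.

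By item 2, the images of $\lambda\times\pi$ make every site in the block of size $b$ $(1/b)$-balanced. Lemma 3, with $\kappa=1$ and $b\to\infty$, gives the lower bound. ∎

The conclusion also matters for discrete data. Suppose a learner's loss is universally measurable in $(S,x,y)$. Replace $\mathcal D$ by the empirical distribution of $M$ independent draws from it. Averaged over these draws, the law of $m+1$ examples changes by at most $(m+1)^2/M$ in total variation. Letting $M\to\infty$ gives $\mathcal E_m^{\rm fin}(\mathbb A)=\mathcal E_m(\mathbb A)$. So in Theorem 5, every such learner fails already on finitely supported distributions.

## 5 Sample complexity bounds for continuous distributions

### 5.1 A tight bound for bounded perturbation sets

Call $\mathcal U$ *$k$-bounded* if all the sets $\mathcal U(x)$ and $\mathcal U^{-1}(z)=\{x:z\in\mathcal U(x)\}$ have at most $k$ elements.

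**Theorem 7.** *Let $k\ge3$.*

1. *For every countable $\mathcal H$, every $k$-bounded $\mathcal U$, and every $\varepsilon\in(0,1)$, a Borel learner achieves*
$$\mathcal M_\varepsilon(\mathcal H,\mathcal U)\le2\lceil8\log_2k\rceil\cdot\mathcal M^{\rm fin}_{\varepsilon/32}(\mathcal H,\mathcal U).$$
2. *For every $d\ge1$, there are a finite class $\mathcal H$ and a $k$-bounded $\mathcal U$ with $\mathfrak D_{\mathcal U}(\mathcal H)\le81d$ such that, for all $\varepsilon\le1/8$,*
$$\mathcal M_\varepsilon(\mathcal H,\mathcal U)\ge\frac{d\log_2k}{32\,\varepsilon}.$$

Consider countable classes of dimension at most $d$, where $d\ge81$, under $k$-bounded perturbations. By Theorem 7 and Fact B, their worst-case sample complexity for $\varepsilon\le1/8$ lies between
$$\Omega\Big(\frac{d\log k}\varepsilon\Big)\qquad\text{and}\qquad O\Big(\frac{d\log k}\varepsilon\log^2\frac d\varepsilon\Big).$$
The dependence on $k$ is exactly logarithmic, whereas Fact B has none. Item 1 is proved in Appendix B.

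**Proof of item 2.** Use the problem of the Haar action with exactly $d$ blocks, each of size $b=1+\lfloor\log_2(k-1)\rfloor$. It is $k$-bounded because $2^{b-1}+1\le k$, and Lemma 2 bounds its dimension. It has $N=db\ge d\log_2k$ sites, and $N\ge2$. Lemma 3 with $\eta=0$ and $\kappa=8\varepsilon$ gives
$$\mathcal E_m(\mathcal H,\mathcal U)\ge4\varepsilon\Big(\frac12-\frac{8\varepsilon m}N\Big).$$
This exceeds $\varepsilon$ whenever $m<N/(32\varepsilon)$. ∎

### 5.2 Open balls and densities

In Theorem 5, conflicting balls are tangent and the hard distributions have no densities. Neither feature can be removed from a counterexample of this kind.

**Theorem 8.** *Let $\mathcal H$ be a countable Borel class on a Euclidean space, and let $\mathcal P$ be a family of realizable distributions. Suppose that either:*

1. *$\mathcal U(x)$ is the open unit ball around $x$, and all members of $\mathcal P$ are absolutely continuous with respect to one probability measure (as holds when $\mathcal P$ is countable); or*
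2. *$\mathcal U(x)$ is the closed unit ball around $x$, and the instance marginal of every member of $\mathcal P$ has a Lebesgue density.*

*Then for every learner $\mathbb A$ and every $m$, some learner with $m$ examples has expected robust risk at most $2\mathcal E_m^{\rm fin}(\mathbb A)$ on every member of $\mathcal P$.*

The proof is in Appendix C.

### 5.3 Open questions

We have not optimized the ambient dimension in Theorem 5. Is there a counterexample in the plane, or for $\ell_\infty$ balls in any fixed dimension? Does item 1 of Theorem 8 hold for all realizable distributions at once? Finally, Theorem 4 shows that a general characterization must refer to the Borel structure of the problem. Finding a useful one remains open.

## References

S. Banach and A. Tarski. Sur la décomposition des ensembles de points en parties respectivement congruentes. *Fundamenta Mathematicae*, 1924.

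S. Ben-David, P. Hrubeš, S. Moran, A. Shpilka, and A. Yehudayoff. Learnability can be undecidable. *Nature Machine Intelligence*, 2019.

S. Ben-David, F. Mansouri, and A. Mehrotra. Deterministic proper positive-only learning is independent of ZFC. arXiv:2611.29737, 2026.

A. N. Bhagoji, D. Cullina, and P. Mittal. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*, 2019.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

M. J. de Arruda Campos, G. Fernandes, and V. de Oliveira Rodrigues. A Borel concept class of VC dimension one with a non-PAC consistent learner in ZFC. arXiv:2608.30246, 2026.

U. Feige, Y. Mansour, and R. Schapire. Learning and inference in the presence of corrupted inputs. *COLT*, 2015.

S. Hanneke and A. Shaeiri. Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260, 2026.

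D. Haussler, N. Littlestone, and M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

A. Kechris. *Classical Descriptive Set Theory*. Springer, 1995.

O. Montasser. Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514, 2026.

O. Montasser, S. Hanneke, and N. Srebro. VC classes are adversarially robustly learnable, but only improperly. *COLT*, 2019.

O. Montasser, S. Hanneke, and N. Srebro. Adversarially robust learning: A generic minimax optimal learner and characterization. *NeurIPS*, 2022. Statement numbers follow the arXiv version.

V. Pestov. PAC learnability versus VC dimension: A footnote to a basic result of statistical learning. *IJCNN*, 2011.

S. Popescu and D. Rohrlich. Quantum nonlocality as an axiom. *Foundations of Physics*, 1994.

M. S. Pydi and V. Jog. Adversarial risk via optimal transport and optimal couplings. *ICML*, 2020.

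R. S. Simon and G. Tomkowicz. A Bayesian game without $\epsilon$-equilibria. *Israel Journal of Mathematics*, 2018.

V. Vapnik and A. Chervonenkis. On the uniform convergence of relative frequencies of events to their probabilities. *Theory of Probability and its Applications*, 1971.

## Appendix A: Proof of Lemma 6

We build each affine function digit by digit. A digit carries one bit about $g$. The bit can be read at one argument, and a random slope hides it at the other arguments.

Since $K$ is a countable product of finite sets, there are continuous maps $\beta_1,\beta_2,\ldots:K\to\{0,1\}$ that separate points. List all triples in $\{1,\dots,\Delta\}^2\times\mathbb N$ as $(c_t,c'_t,k_t)$, for $t\ge1$. Fix a prime $p>\Delta$, and put $R_t=\lceil2^{t+1}\Delta/\eta\rceil$.

A point of $\Omega$ is a sequence $\omega=(r_t,v_t)_{t\geq1}$ with $r_t\in\{0,\dots,R_t-1\}$ and $v_t\in\{0,\dots,p-1\}$. Let $\pi$ be the uniform product measure. Given a type, $g$, and $\omega$, define
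$$\delta_t(s)=pr_t+\begin{cases}\beta_{k_t}(g\gamma_{c_t,c_t'})+(s-c_t')v_t&\text{for type }(0,c_t),\\ \beta_{k_t}(g)+(s-c_t)v_t&\text{for type }(1,c_t'),\\ v_t&\text{for all other types.}\end{cases}$$
For $s\in\{1,\dots,\Delta\}$, this has the form $pr_t+e$, where $e$ is an integer that does not depend on $r_t$ and $|e|\le p\Delta$. In particular, $|\delta_t(s)|\le M_t:=p(R_t+\Delta)$.

Put $\alpha_1=1$ and $\alpha_{t+1}=\alpha_t/(8M_{t+1})$, so that
$$\sum_{t'>t}2M_{t'}\alpha_{t'}<\alpha_t.\tag{7}$$
Define $L_{y,c}^{g,\omega}=\sum_t\alpha_t\delta_t$. At $s=1$ and $s=2$ the series converges uniformly in $(g,\omega)$. So it defines an affine function with continuous coefficients.

*Item 1.* Suppose (6) holds. By (7), its two sides have the same digits, since a first differing digit could not be cancelled by later ones. Reduce modulo $p$ the digits with $(c_t,c_t')=(c,c')$. This gives $\beta_k(g\gamma_{c,c'})=\beta_k(g')$ for every $k$, so $g'=g\gamma_{c,c'}$.

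*Item 2.* Draw $g\sim\lambda$ and put $g'=g\gamma_{c,c'}$, which also has law $\lambda$. Condition on $g$. We claim that the $t$-th digits on the two sides of (6) have the same law modulo $p$.

If $(c_t,c_t')=(c,c')$, both residues equal $\beta_{k_t}(g')$. Otherwise, on each side the coefficient of $v_t$ is a nonzero integer of absolute value less than $p$. Both residues are then uniform, and the claim follows.

Shifting $r_t$ by an integer of absolute value at most $\Delta$ changes its law by at most $\Delta/R_t$ in total variation. So the law of $pr_t+e$ is within $\Delta/R_t$ of the law of $pr_t+(e\bmod p)$. By the claim, the laws of the two digits are within $2\Delta/R_t$ of each other. We can therefore couple $(r_t,v_t)$ with $(r_t',v_t')$ so that the digits differ with at most this probability.

Do so independently for each $t$. Each of these finite couplings depends on $g$ through at most two bits, so the joint law is Borel. Given $g$, both $\omega$ and $\omega'$ have law $\pi$. Equation (6) fails with probability at most $\sum_t2\Delta/R_t\le\eta$. ∎

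## Appendix B: Proof of Theorem 7, item 1

Fix $m\ge1$, and put $n=2m$ and $\rho=4\mathcal E_m^{\rm fin}(\mathcal H,\mathcal U)$. By Fact A, every finite subgraph of $G_n$ has an orientation with all out-degrees at most $\rho n$.

**Learning against a fixed attack.** An *attacked example* is a triple $(x,y,z)$ with $z\in\mathcal U(x)$. For a finite $Z\subseteq\mathcal X$, let $G_Z$ be the subgraph of $G_n$ induced by the vertices whose instances all lie in $\bigcup_{z\in Z}\mathcal U^{-1}(z)$. This graph is finite. Using a fixed Borel linear order on $\mathcal X$, give it the lexicographically first orientation that minimizes the maximum out-degree.

Define a learner $\mathbb B$ as follows. Given attacked examples $(x_j,y_j,z_j)_{j<n}$ and a test point $z$, it sets $Z=\{z_1,\dots,z_{n-1},z\}$. It then predicts at $z$ by rule (1) in $G_Z$, with training multiset $(x_j,y_j)_{j<n}$.

This learner is Borel. By the Lusin–Novikov theorem (Kechris, 1995, Theorem 18.10), the finite sets $\mathcal U(x)$ and $\mathcal U^{-1}(z)$ can be listed by Borel maps. Being a vertex is a Borel condition because $\mathcal H$ is countable. The rest is a finite computation.

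Consider $n$ attacked examples whose pairs $(x_j,y_j)$ form a vertex. All $n$ leave-one-out predictions use the same set $Z$, and the vertex belongs to $G_Z$. By Lemma 1, at most $\rho n$ of these predictions are wrong. By exchangeability, $\mathbb B$ has expected error at most $\rho$ on every Borel distribution of attacked examples whose $(x,y)$-marginal is realizable.

**Boosting over attacks.** We run multiplicative weights on the perturbations of each example, following Feige et al. (2015). Let $T=\lceil8\log_2k\rceil$. In round $t=1,\dots,T$, give each perturbation $z\in\mathcal U(x)$ of an example $(x,y)$ the weight
$$2^{\#\{s<t\,:\,f_s(z)\ne y\}}.$$
Draw $n-1$ fresh examples, and attack each independently with probabilities proportional to these weights. Let $f_t$ be the output of $\mathbb B$. After round $T$, output the majority vote of $f_1,\dots,f_T$.

For an independent test example $(x,y)$, let $q_t$ be the fraction of the round-$t$ weight on $\mathcal U(x)$ that $f_t$ misclassifies. Conditioning on the earlier rounds gives $\mathbb Eq_t\le\rho$. The total weight starts at no more than $k$ and is multiplied by $1+q_t$ in round $t$.

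If the vote errs at some $z\in\mathcal U(x)$, the final weight of $z$ is at least $2^{T/2}$. In that case,
$$\sum_{t=1}^Tq_t\ge\frac T2\ln2-\ln k\ge\frac{3T}8\ln2\ge\frac T4 .$$
By Markov's inequality, the expected robust risk is at most $4\rho$.

Given the sample, the random attacks have finitely many outcomes, with Borel probabilities. Predict at each point the more likely value of the vote. This gives a deterministic Borel learner and at most doubles the robust risk. Hence
$$\mathcal E_{2mT}(\mathcal H,\mathcal U)\le8\rho=32\,\mathcal E^{\rm fin}_m(\mathcal H,\mathcal U).$$
Taking $m=\mathcal M^{\rm fin}_{\varepsilon/32}(\mathcal H,\mathcal U)$ completes the proof. ∎

## Appendix C: Proof of Theorem 8

Put $\varepsilon=\mathcal E_m^{\rm fin}(\mathbb A)$. In both cases, some probability measure $\sigma$ on examples dominates $\mathcal P$. List $\mathcal H$ as $h_1,h_2,\dots$ and the rational points as $z_1,z_2,\dots$. Write $B(x)$ for the open unit ball around $x$.

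The set of examples on which $h_j$ has zero loss is coanalytic, and hence $\sigma$-measurable (Kechris, 1995, Theorem 21.10). Choose a Borel subset $V_j$ of it with the same measure.

**Discretization.** Partition the examples into finitely many Borel cells according to their label, their membership in $V_1,\dots,V_t$, and which of $z_1,\dots,z_t$ lie in $B(x)$. Choose a representative of each cell. Let $f_t(S,\cdot)$ be the output of $\mathbb A$ after each example of $S$ is replaced by its representative.

For a $[0,1]$-valued function $f$, define
$$e_s(f;S,x,y)=\max\{|f(S,z_l)-y|:\ l\le s,\ z_l\in B(x)\},$$
with $\max\emptyset=0$. Let $\mathcal D\in\mathcal P$ be realized by $h_j$, so that $\mathcal D(V_j)=1$. For $t\ge j$, the law of the representative is finitely supported and realized by $h_j$. For $t\ge s$, the quantity $e_s(f_t;S,x,y)$ is at most the robust loss of $f_t(S,\cdot)$ at the representative of $(x,y)$. Therefore
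$$\mathbb E_{\mathcal D^{m+1}}\,e_s(f_t)\le\varepsilon\qquad\text{for all }t\ge\max\{j,s\}.$$

**Passing to a limit.** Give $z_l$ mass $2^{-l}$, and call the resulting measure $\zeta$. The sequence $(f_t)$ is bounded in $L^2(\sigma^m\times\zeta)$. By weak compactness and Mazur's lemma, some convex combinations of its successively later tails converge almost everywhere to a $[0,1]$-valued Borel function $f$. This function does not depend on $\mathcal D$.

Each $e_s$ is convex in $f$, and $\mathcal D^m\ll\sigma^m$. Bounded convergence gives $\mathbb E\,e_s(f)\le\varepsilon$. Monotone convergence then gives $\mathbb E\sup_se_s(f)\le\varepsilon$.

**Rounding.** Given $S$, *accept* $(x,y)$ if $\sup_se_s(f;S,x,y)<1/2$. This is a Borel event, and by Markov's inequality it fails with probability at most $2\varepsilon$. Accepted examples with opposite labels have disjoint open balls, since a nonempty intersection would contain a rational point.

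Let $A$ be the set of instances accepted with label $1$. In case 1, predict $1$ exactly where $\operatorname{dist}(z,A)<1$. Every accepted example then has zero robust loss.

In case 2, predict $1$ exactly where $\operatorname{dist}(z,A)\le1$. An accepted example can then have nonzero loss only if it lies in $\{x:\operatorname{dist}(x,A)=2\}$. Each point of this closed set is on the boundary of an open ball of radius $2$ that avoids the set. So the set has no Lebesgue density points and is null.

In both cases the expected robust risk is at most $2\varepsilon$. ∎
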